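# On the Target Error Bound for $f$-Domain Discrepancy: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In unsupervised domain adaptation (UDA), the target error of a hypothesis is usually controlled through a discrepancy between two domains. We give a simpler proof of the main theorem of Wang and Mao (2024), the target error bound based on the $f$-domain discrepancy ($f$-DD), with the same assumptions and constants. The original argument relies on a Hoeffding-type lemma for general $f$-divergences. Ours inserts one explicit test function into the definition of $f$-DD and applies Taylor's formula. It also covers non-smooth divergences and the localized $f$-DD, and we show that its constant is optimal. Separately, we correct the condition in their fast-rate KL bound.

## 1 Introduction

A predictor trained on one distribution is often used on another. *Unsupervised domain adaptation* (UDA) studies this situation when labels are available only in the source domain. Since [1, 2], the standard guarantee has bounded the target error by three terms: the source error, a discrepancy that depends on the hypothesis class, and the best joint error. Acuna et al. [3] built such a discrepancy from the variational formula for $f$-divergences. Wang and Mao [4] replaced it by the $f$-domain discrepancy ($f$-DD), which never exceeds the underlying divergence. Their central result, [4, Theorem 4.1], consists of a general target error bound and an explicit square-root bound.

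The square-root bound is the substantial part. Since $f$-DD can be smaller than the $f$-divergence, the bound does not follow by quoting a Pinsker-type inequality for the two domains. The proof in [4] first establishes a change of measure inequality for the conjugate of a generalized cumulant generating function. It then bounds that function by a quadratic and optimizes a scale parameter. The quadratic bound is imported from Agrawal and Horel [5], who obtain it from their analysis of optimal bounds between $f$-divergences and total variation. We know of no other published proof of the theorem.

In this work, we show that the square-root bound needs no estimate of the cumulant generating function. The paper is organized as follows.

- In Section 3, we recover [4, Theorem 4.1] in full (cf. Theorem 3.1). The proof, in Appendix A.1, uses only the definitions, convexity and Taylor's formula. We also remove the smoothness assumption (cf. Corollary 3.1) and show that the constant is optimal (cf. Proposition 3.1).
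- In Section 4, the same proof gives the localized bound [4, Theorem 5.1] (cf. Theorem 4.1). We show that the KL specialization [4, Theorem 5.2] fails under its stated condition, and we prove a corrected version (cf. Theorem 4.2). The main proof does not depend on this section.

## 2 Preliminaries

**Notations and UDA Setup.** Let $\mu$ and $\nu$ be the source and target distributions on $\mathcal X\times\mathcal Y$, and let $\mathcal H$ be a class of maps $\mathcal X\to\mathcal Y$. As in [4], the loss $\ell:\mathcal Y\times\mathcal Y\to[0,\infty)$ is symmetric and obeys the triangle inequality. We write $\ell(h,h')$ for the function $x\mapsto\ell(h(x),h'(x))$, and set

$$
R_\mu(h)=\mathbb E_\mu[\ell(h(X),Y)],\qquad R_\nu(h)=\mathbb E_\nu[\ell(h(X),Y)],\qquad \lambda^*=\min_{h'\in\mathcal H}\{R_\mu(h')+R_\nu(h')\}.
$$

**Background on $f$-divergence.** Let $\phi$ be convex on $\mathbb R_+$ with $\phi(1)=0$. For $P\ll Q$, the $f$-divergence is $\mathrm D_\phi(P\|Q)=\mathbb E_Q[\phi(dP/dQ)]$. Put $\psi(x)=\phi(1+x)$. A star denotes the convex conjugate, so that $\phi^*(y)=\sup_x\{xy-\phi(x)\}$.

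**Definition 2.1** ($f$-DD [4]). For $h\in\mathcal H$,

$$
\mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)=\sup_{h'\in\mathcal H,\ t,\alpha\in\mathbb R}\Big\{\mathbb E_\nu[t\ell(h,h')+\alpha]-\mathbb E_\mu[\phi^*(t\ell(h,h')+\alpha)]\Big\}.
$$

This is the definition in [4], with the optimization over $\alpha$ moved to the outside. The quantity is non-negative: take $t=0$ and let $\alpha$ be a subgradient of $\phi$ at $1$. It is at most the $f$-divergence between the input marginals, because $xy-\phi^*(y)\le\phi(x)$.

The general bound is stated in terms of

$$
K_{h',\mu}(t)=\inf_{\alpha\in\mathbb R}\mathbb E_\mu[\psi^*(t\ell(h,h')+\alpha)],\qquad K_\mu(t)=\sup_{h'\in\mathcal H}K_{h',\mu}(t).
$$

In the bounds below, a term with zero denominator is read as $+\infty$.

## 3 A Direct Route to the $f$-DD Target Error Bound

**Theorem 3.1** ([4, Theorem 4.1]). *Every $h\in\mathcal H$ satisfies*

$$
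R_\nu(h)\le R_\mu(h)+\inf_{t\ge0}\frac{\mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)+K_\mu(t)}{t}+\lambda^*. \tag{1}
$$

*If moreover $\ell\in[0,1]$ and $\phi$ is twice differentiable with $\phi''$ monotone, then*

$$
R_\nu(h)\le R_\mu(h)+\sqrt{\frac{2}{\phi''(1)}\,\mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)}+\lambda^*. \tag{2}
$$

The idea for Eq. (2) is as follows. Suppose the mean of $\ell(h,h')$ grows by more than $s>0$ from source to target. Choose $t$ and $\alpha$ so that the range $[0,1]$ of the loss is mapped onto $[\phi'(1-s),\phi'(1+s)]$. At these two endpoints the conjugate is known exactly, and substitution gives

$$
\mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)\ \ge\ \phi(1+s)+\phi(1-s).
$$

The right side is a second difference of $\phi$, so Taylor's formula finishes the proof.

**Remark 3.1** (What is simplified). The triangle inequality step is the usual one [1, 2]. Our proof of Eq. (1) is the rearrangement in [4], without the passage through $K_\mu^*$. The change of method concerns Eq. (2), which [4] deduces from Eq. (1) and the imported estimate $K_\mu(t)\le t^2/(2\phi''(1))$ [4, Lemma B.4].

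That route remains longer even if the estimate is proved by hand. One normalizes $\phi'(1)=0$, distinguishes increasing from decreasing $\phi''$, and bounds $\psi$ below by a quadratic on one side of $0$. One then transfers this bound to $\psi^*$ on a half-line, shifts the loss into that half-line, and optimizes $t$. Our test function treats both sides of $1$ at once. It requires no normalization, no separate treatment of the two directions, no quadratic bound on a conjugate, and no optimization.

Smoothness is needed only for the Taylor step, so the proof also gives the following.

**Corollary 3.1.** *Let $\ell\in[0,1]$. For every convex $\phi$ with $\phi(1)=0$ and every $h\in\mathcal H$,*

$$
R_\nu(h)\le R_\mu(h)+\sup\big\{s\in[0,1):\phi(1+s)+\phi(1-s)\le \mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)\big\}+\lambda^*.
$$

For total variation, $\phi(x)=|x-1|/2$, the middle term is at most the $f$-DD itself. This is a linear bound of the classical form [1].

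Although our test function is not optimized, it loses nothing over the class of $\phi$ in Theorem 3.1.

**Proposition 3.1.** *The factor $2$ in Eq. (2) cannot be replaced by a smaller universal constant.*

## 4 Bounds via Localization

Localization [6, 4] restricts the comparison hypothesis to $\mathcal H_r=\{h'\in\mathcal H:R_\mu(h')\le r\}$, assumed non-empty. The localized $f$-DD $\mathrm D_\phi^{h,\mathcal H_r}$ is given by Definition 2.1 with $h'\in\mathcal H_r$ and $t\ge0$. Let $\lambda_r^*$ be the minimum joint risk over $\mathcal H_r$, and let $R^r_\mu(h)=\sup_{h'\in\mathcal H_r}\mathbb E_\mu[\ell(h,h')]$. Our proof uses a single comparison hypothesis and only $t\ge0$, so it carries over.

**Theorem 4.1** ([4, Theorem 5.1]). *Let $h\in\mathcal H_{r_1}$, and let $C_1,C_2>0$ satisfy $K_{h',\mu}(C_1)\le C_1C_2\,\mathbb E_\mu[\ell(h,h')]$ for all $h'\in\mathcal H_r$. Then*

$$
R_\nu(h)\le R_\mu(h)+\frac{\mathrm D^{h,\mathcal H_r}_\phi(\nu\|\mu)}{C_1}+C_2R^r_\mu(h)+\lambda_r^*. \tag{3}
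$$

**Remark 4.1.** For KL, where $\phi(x)=x\log x-x+1$, [4, Lemma 5.1 and Theorem 5.2] use the explicit condition

$$
(e^{C_1}-C_1-1)\big(1-(1-C_2^2)\min\{r+r_1,1\}\big)\le C_1C_2. \tag{4}
$$

This condition is insufficient. Its derivation multiplies $\mathbb E_\mu[\ell(h,h')]\le\min\{r+r_1,1\}$ by the negative number $C_2^2-1$ without reversing the inequality. Appendix A.5 gives a counterexample to both statements.

The fast rate survives under a stronger condition of the type used by Catoni [7]. Let $\hat\mu$ and $\hat\nu$ be the empirical distributions of $n$ i.i.d. source examples and $m$ i.i.d. target inputs.

**Theorem 4.2.** *Let $\ell\in[0,1]$, and let $C_1,C_2>0$ satisfy $e^{C_1}-C_1-1\le C_1C_2$. Fix $h\in\mathcal H_{r_1}$ and $\delta\in(0,1)$, and put $\varepsilon=(\frac1n+\frac1m)\log\frac6\delta$. With probability at least $1-\delta$,*

$$
R_\nu(h)\le R_{\hat\mu}(h)+\frac{\mathrm D^{h,\mathcal H_r}_{\rm KL}(\hat\nu\|\hat\mu)}{C_1}+C_2R^r_\mu(h)+\lambda_r^*+\mathcal O\Big(\sqrt{(r+r_1)\varepsilon}+\varepsilon\Big),
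$$

*where the implied constant depends only on $C_1$ and $C_2$.*

Compared with [4, Theorem 5.2], the target sampling term involves $r+r_1$ in place of $r$. No Rademacher terms are needed, because $h$ is fixed before sampling.

## 5 Other Related Works

**Lower bounds on $f$-divergences.** Bounding a general $f$-divergence below in terms of total variation goes back to Vajda [8]. The statement closest to our key inequality is $\mathrm D_\phi(P\|Q)\ge\phi(1+v)+\phi(1-v)$, where $v=\sup_A|P(A)-Q(A)|$; see Bröcker [9, Proposition 2.2]. The expression $\phi(1+s)+\phi(1-s)$ is therefore not new. The proof in [9] applies Jensen's inequality to the density ratio and concerns the full divergence. Our observation is that one affine function of the loss already certifies a bound of this form, which makes it available for $f$-DD. Taylor's formula is a familiar tool for Pinsker-type inequalities; see, e.g., [10].

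**Change of measure.** Bounding a convex function of a bounded variable by its endpoint values is Hoeffding's device [11], and it also underlies the treatment of bounded functions in [5]. Liu, Fan and Gündüz [12] use binary data processing, equivalently two-valued test functions, to simplify change of measure inequalities for events.

## 6 Conclusion and Future Work

The $f$-DD target error bound follows from one substitution into the definition and one use of Taylor's formula. The argument extends to non-smooth $\phi$ and to localized classes. Since the test function is explicit, it may also help to obtain sample complexity bounds for general $\phi$ that avoid the unknown optimal scale appearing in [4, Lemma 4.2].

## Appendix A: Proofs and Additional Results

Appendix A.1 is the entire proof of the main theorem. The other subsections treat the supplementary statements.

### A.1 Proof of Theorem 3.1

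We may assume $R_\mu(h)+\lambda^*<\infty$. Let $h^*$ attain $\lambda^*$, and write

$$
g=\ell(h,h^*),\qquad \Delta=\mathbb E_\nu[g]-\mathbb E_\mu[g],\qquad D=\mathrm D_\phi^{h,\mathcal H}(\nu\|\mu).
$$

The triangle inequality gives $R_\nu(h)\le\mathbb E_\nu[g]+R_\nu(h^*)$ and $\mathbb E_\mu[g]\le R_\mu(h)+R_\mu(h^*)$. Hence

$$
R_\nu(h)\le R_\mu(h)+\Delta+\lambda^*. \tag{5}
$$

A change of variable shows that $\phi^*(y)=y+\psi^*(y)$, so Definition 2.1 gives

$$
t\Delta\le D+\mathbb E_\mu[\psi^*(tg+\alpha)]\qquad\text{for all } t\ge0,\ \alpha\in\mathbb R. \tag{6}
$$

Taking the infimum over $\alpha$ yields $t\Delta\le D+K_\mu(t)$. With Eq. (5), this proves Eq. (1).

For Eq. (2), we may assume $\Delta>0$. Fix $0<s<\Delta\le1$, and let $a=\phi'(1+s)$ and $b=\phi'(1-s)$, so that $a\ge b$. The suprema defining $\psi^*(a)$ and $\psi^*(b)$ are attained at the points of tangency $s$ and $-s$:

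$$
\psi^*(a)=as-\phi(1+s),\qquad \psi^*(b)=-bs-\phi(1-s).
$$

The function $\psi^*$ is convex, and it is non-negative because $\psi(0)=0$. It is therefore at most $\psi^*(a)+\psi^*(b)$ on $[b,a]$. Take $t=a-b$ and $\alpha=b$ in Eq. (6). Since $tg+\alpha\in[b,a]$,

$$
D\ \ge\ (a-b)s-\psi^*(a)-\psi^*(b)\ =\ \phi(1+s)+\phi(1-s). \tag{7}
$$

In Taylor's formula at $1$ the linear terms cancel, so for some $\xi_-<1<\xi_+$,

$$
\phi(1+s)+\phi(1-s)=\frac{s^2}{2}\big(\phi''(\xi_+)+\phi''(\xi_-)\big)\ \ge\ \frac{s^2}{2}\,\phi''(1).
$$

The inequality holds because both values $\phi''(\xi_\pm)$ are non-negative and, by monotonicity, one of them is at least $\phi''(1)$. Letting $s\uparrow\Delta$ gives $\phi''(1)\Delta^2\le2D$. With Eq. (5), this proves Eq. (2). $\square$

### A.2 Proof of Corollary 3.1

Let $a$ and $b$ be subgradients of $\phi$ at the interior points $1+s$ and $1-s$. The derivation of Eq. (7) is unchanged. The set in the corollary thus contains $0$ and every $s$ with $0<s<\Delta$, so its supremum is at least $\Delta$. Now apply Eq. (5). $\square$

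### A.3 Proof of Proposition 3.1

Consider the following two-point problem. Let $\mathcal X=\mathcal Y=\{0,1\}$ with the zero-one loss, and let $Y=0$ in both domains. Let $\mathcal H=\{h,h^*\}$, where $h(x)=x$ and $h^*\equiv0$. With $p=\mu(X=1)\in(0,1)$ and $q=\nu(X=1)$, we have $R_\mu(h)=p$, $R_\nu(h)=q$, $\lambda^*=0$ and

$$
\mathrm D_\phi^{h,\mathcal H}(\nu\|\mu)\le p\,\phi\Big(\frac qp\Big)+(1-p)\,\phi\Big(\frac{1-q}{1-p}\Big). \tag{8}
$$

For $k\ge1$, define $\phi$ by $\phi(1)=\phi'(1)=0$ and $\phi''(x)=\min\{x^k,1\}$. Then $\phi''$ is monotone, $\phi''(1)=1$, $\phi(0)=1/(k+2)$, and $\phi(x)=(x-1)^2/2$ for $x\ge1$. Take $q=1$ and $p=1-u$. If Eq. (2) holds with $c$ in place of $2$, then

$$
u^2\le c\Big(\frac{u^2}{2(1-u)}+\frac{u}{k+2}\Big).
$$

Letting $k\to\infty$ and then $u\downarrow0$ gives $c\ge2$. $\square$

### A.4 Proof of Theorem 4.1

Let $h^*\in\mathcal H_r$ attain $\lambda_r^*$. Eqs. (5) and (6) then hold with $\lambda_r^*$ and $D=\mathrm D^{h,\mathcal H_r}_\phi(\nu\|\mu)$. Taking $t=C_1$ and the infimum over $\alpha$ gives

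$$
C_1\Delta\le D+K_{h^*,\mu}(C_1)\le D+C_1C_2R_\mu^r(h).
$$

Substituting into Eq. (5) proves Eq. (3). $\square$

### A.5 Counterexample for Remark 4.1

In the two-point problem, take $p=0.05$, $q=0.5$, $r=r_1=1$, $C_1=3$ and $C_2=0.1$. Condition (4) holds, since $0.01(e^3-4)<0.3$. By Eq. (8), the localized KL discrepancy is at most $\frac12\log\frac{100}{19}<0.84$. The conclusion of [4, Lemma 5.1], namely $q\le \mathrm D_{\rm KL}^{h,\mathcal H_r}(\nu\|\mu)/C_1+(1+C_2)p$, would give

$$
0.5\le0.28+0.055,
$$

which is false.

The bound in [4, Theorem 5.2] is Eq. (3) with the empirical source risk and empirical discrepancy, plus Rademacher and confidence terms. For this finite class and fixed $\delta$, the added terms vanish as $n,m\to\infty$. Apply Eq. (8) to the empirical distributions. By the law of large numbers, the right side of that bound almost surely has limit superior at most $0.335$, whereas $R_\nu(h)=0.5$. That theorem therefore fails as well.

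### A.6 Proof of Theorem 4.2

We use Bernstein's inequality [13, Chapter 2] in the following form. If $\hat z$ is the average of $N$ i.i.d. $[0,1]$-valued variables with mean $z$, then for $L>0$, with probability at least $1-2e^{-L}$,

$$
|\hat z-z|\le\sqrt{2zL/N}+L/N.
$$

Let $h^*\in\mathcal H_r$ attain $\lambda_r^*$, and let $p,q,\hat p,\hat q$ be the means of $g=\ell(h,h^*)$ under $\mu,\nu,\hat\mu,\hat\nu$. Put

$$
\rho=r+r_1,\qquad \kappa=\sqrt{\varepsilon(\rho+\varepsilon)},\qquad \eta=\varepsilon/\kappa\in(0,1].
$$

Both $R_\mu(h)$ and $p$ are at most $\rho$. Three applications of Bernstein's inequality with $L=\log(6/\delta)$ show that, with probability at least $1-\delta$,

$$
R_\mu(h)\le R_{\hat\mu}(h)+3\kappa,\qquad \hat p\le p+3\kappa,\qquad q\le\hat q+\sqrt{2q\varepsilon}+\varepsilon.
$$

Since $\sqrt{2q\varepsilon}\le\frac{\eta}{1+\eta}q+\frac{\varepsilon}{\eta}$, the last inequality implies $q\le(1+\eta)\hat q+4\kappa$.

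Write $\hat D=\mathrm D^{h,\mathcal H_r}_{\rm KL}(\hat\nu\|\hat\mu)$, and take $t=(1+\eta)C_1$ and $\alpha=0$ in its definition. Here $\phi^*(y)=e^y-1$, and $e^{tg}-1\le(e^t-1)g$ by convexity. Thus

$$
t\hat q\le\hat D+(e^t-1)\hat p\le\hat D+C_1\big(1+C_2+\eta e^{2C_1}\big)\hat p,
$$

where the second step uses $e^t-e^{C_1}\le\eta C_1e^{2C_1}$ and the condition on $C_1,C_2$. Since $\eta\hat p\le\eta\rho+3\kappa\le4\kappa$, we obtain

$$
q-p\le \hat D/C_1+C_2p+\mathcal O(\kappa).
$$

Insert this into Eq. (5), with $\lambda_r^*$ in place of $\lambda^*$. The theorem follows from $p\le R_\mu^r(h)$, $R_\mu(h)\le R_{\hat\mu}(h)+3\kappa$ and $\kappa\le\sqrt{\rho\varepsilon}+\varepsilon$. $\square$
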